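# SHARP ERROR DECAY FOR CONVERGENCE OF THE ITERATES OF A MODIFIED CONJUGATE DESCENT METHOD ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun's modified conjugate descent method with strong Wolfe line search satisfies $\liminf\|g_k\|=0$ when its directions carry errors of order $1/k$. We ask how fast the errors must decay for the iterates themselves to converge. Assume that the level set is bounded and that, along each step, the objective varies by at most a fixed multiple of its net decrease. Then, for even $D\ge4$, errors $O(k^{-a})$ guarantee convergence on all polynomials of degree $D$ in all dimensions if and only if $a\ge D-1$. In two variables the condition is $a>D/2-1$. In particular, summable errors are not enough, even with exact line search. Without the assumption on the steps, no rate of decay is enough.

*Mathematics Subject Classification.* 90C30, 65K05.

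*Key words and phrases.* Conjugate descent method, Wolfe line search, errors, convergence of iterates, Łojasiewicz inequality.

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ is real analytic with gradient $g$. Write $g_k=g(x_k)$. A conjugate gradient method for (1.1) has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},$$
and Fletcher's conjugate descent method [5] takes
$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^\top d_{k-1}}.$$

Building on Li and Wang [9] and on Tang and Shi [14], Sun [12] damped this parameter, allowed an error $w_k$ in the direction, and reversed any direction pointing uphill. For errors satisfying
$$\|w_k\|\le\gamma_k(q+p\|g_k\|),\qquad \gamma_k=O(1/k), \tag{1.2}$$
it is proved in [12] that $\liminf\|g_k\|=0$ under a strong Wolfe search. The method is then tested on three quartic polynomials. Must the iterates converge on such functions? If (1.2) does not ensure this, what decay of $\gamma_k$ does?

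Absil, Mahony and Andrews [1] used the Łojasiewicz inequality to prove convergence of bounded Wolfe iterates on analytic functions, provided the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Attouch, Bolte and Svaiter [2] and Khanh, Mordukhovich and Tran [7] treat errors controlled by the step or by the gradient. The closest results we know for absolute errors are those of Frankel, Garrigos and Peypouquet [6], who allow summable errors, and of T. Sun, Jiang, Cheng and Zhu [13], who allow errors $O(k^{-a})$ with any $a>1$ for semialgebraic objectives. Both assume
$$f(x_k)-f(x_{k+1})\ge c\|x_{k+1}-x_k\|^2, \tag{1.3}$$
in the case of [13] up to a multiple of the squared error. A Wolfe search does not supply (1.3), and absolute errors destroy the angle condition.

We show that the answer for Sun's method is of a different kind: the required decay depends on the degree of $f$. Under a bounded level set and the condition (H3) on the steps stated below, the least exponent that works for all polynomials of even degree $D\ge4$ is $D-1$. For quartics, errors $O(k^{-3})$ are harmless and errors $O(k^{-3+\varepsilon})$ are not. For quartics in two variables every exponent $a>1$ works, whereas the rate (1.2) fails on $(\|x\|^2-1)^2$.

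One difficulty is that a single error can make $d_k$ almost orthogonal to $g_k$. The recurrence may then take arbitrarily long to recover, much as in the jamming described by Powell [11]. We show that all but logarithmically many steps of such a recovery lie very close to one straight line, so that they can be estimated together.

Section 2 states the method and proves the convergence theorems. Section 3 gives the examples that establish sharpness, and Section 4 concludes.

## 2. The method with errors and convergence of its iterates

Fix
$$0<\sigma<1,\qquad 0<\rho<\frac{\sigma}{1+\sigma}.$$
This contains the parameter range of [12], and implies $\rho<1/2$ and $\rho/\sigma<1-\rho$. The main direction is $s_1=-g_1$ and, for $k\ge2$,
$$s_k=-g_k+\beta_kd_{k-1},\qquad 
\beta_k=\begin{cases}(\rho/\sigma)\beta_k^{\rm CD},& g_{k-1}^\top d_{k-1}<0,\\ 0,&\text{otherwise.}\end{cases} \tag{2.1}$$
The search direction is
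$$d_k=\begin{cases}s_k-w_k,& g_k^\top(s_k-w_k)\le0,\\ w_k-s_k,&\text{otherwise.}\end{cases} \tag{2.2}$$
The strong Wolfe conditions are
$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad |g(x_k+\alpha_kd_k)^\top d_k|\le-\sigma g_k^\top d_k. \tag{2.3}$$

**Algorithm 2.1** ([12]). Choose $x_1\in R^n$ and put $k=1$.

Step 1. If $g_k=0$, stop. Otherwise form $d_k$ by (2.1) and (2.2).

Step 2. If $g_k^\top d_k=0$, put $\alpha_k=0$ (a *null step*). Otherwise choose $\alpha_k>0$ satisfying (2.3).

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

After a null step, [12] uses the Polak–Ribière parameter. It vanishes because $g_k=g_{k-1}$, in agreement with (2.1).

We consider the following conditions on the errors, with $p,q,c_1,a>0$.

(A) $\|w_k\|\le\gamma_k(q+p\|g_k\|)$, where $\gamma_k\to0$.

(B$_a$) $0\le\gamma_k\le c_1k^{-a}$.

The assumptions on the objective and the steps are as follows.

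(H1) The level set $L(x_1)=\{x: f(x)\le f(x_1)\}$ is bounded.

(H2) $f$ is real analytic on $R^n$.

(H3) There is $\kappa\ge1$ such that, for all $k$ and all $x$ on the segment $[x_k,x_{k+1}]$,
$$|f(x)-f(x_k)|\le\kappa\,\bigl(f(x_k)-f(x_{k+1})\bigr).$$

**Remark 2.1.** Assumption (H3) holds with $\kappa=1$ for steps along which $f$ decreases, and with $\kappa=1/\rho$ for Wolfe steps along which $f$ is convex. It can always be met: the least $\alpha>0$ with $g(x_k+\alpha d_k)^\top d_k=\sigma g_k^\top d_k$ gives a step of the first kind satisfying (2.3). Problem 4 below shows that (H3) cannot be omitted. Note also that a polynomial satisfying (H1) has even degree.

For the rest of this section, (A) and (H1)–(H3) hold and $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1. The letters $c,C$ denote positive constants independent of the iteration, whose values may change. Both $f$ and $g$ are Lipschitz on a ball containing all points within distance one of $L(x_1)$. Put
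$$f_*=\lim_{k\to\infty}f(x_k),\quad F_k=f(x_k)-f_*,\quad \Delta_k=F_k-F_{k+1},\quad \ell_k=\|x_{k+1}-x_k\|.$$
We have $F_k>0$. Otherwise all later steps would be null, which is impossible because $w_k\to0$ and $s_k=-g_k\ne0$ after a null step.

For a step that is not null, put $u_k=d_k/\|d_k\|$ and $t_k=-g_k^\top u_k$. For a null step put $t_k=0$. From (2.1) and (2.3),
$$\rho t_k\ell_k\le\Delta_k,\qquad t_k\le C\ell_k,\qquad \bigl|g_k^\top s_k+\|g_k\|^2\bigr|\le\rho\|g_k\|^2. \tag{2.4}$$
The middle inequality follows from $(1-\sigma)t_k\le(g_{k+1}-g_k)^\top u_k$. If $t_{k-1}>0$, then also
$$\beta_kd_{k-1}=\frac{\rho\|g_k\|^2}{\sigma t_{k-1}}\,u_{k-1}. \tag{2.5}$$

Let $R(x,\delta)$ be the supremum of those $\ell\in[0,1]$ for which some unit vector $u$ satisfies
$$|f(x+\tau u)-f(x)|\le\delta\quad\text{for } 0\le\tau\le\ell.$$

**Lemma 2.1.** *There is an integer $m\ge2$ such that $R(x,\delta)\le C\delta^{1/m}$ for all $x\in L(x_1)$ and $\delta\ge0$. If $f$ is a polynomial of degree $D$, one may take $m=D$.*

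*Proof.* For $x\in L(x_1)$ and $\|u\|=1$, the analytic function $\varphi(\tau)=f(x+\tau u)-f(x)$ is not identically zero, by (H1). Hence one of its derivatives at zero is nonzero. By compactness there are $m$ and $c$, independent of $(x,u)$, such that
$$\max_{1\le i\le m}|\varphi^{(i)}(0)|\ge c.$$
For a polynomial this holds with $m=D$.

All norms on polynomials of degree at most $m$ are equivalent. After rescaling $[0,\ell]$ to $[0,1]$, it follows that the Taylor polynomial of $\varphi$ of degree $m$ has maximum modulus at least $c\ell^m$ on $[0,\ell]$, for $\ell\le1$. The remainder is uniformly $O(\ell^{m+1})$. Thus $\max_{[0,\ell]}|\varphi|\ge c\ell^m$ for small $\ell$. By monotonicity the same holds for all $\ell\le1$, with a smaller $c$. □

By (H3), $\min\{\ell_k,1\}\le R(x_k,\kappa\Delta_k)$. Hence
$$\ell_k\to0,\qquad t_k\to0. \tag{2.6}$$

**Lemma 2.2** (Łojasiewicz [10]). *Every point $z$ has a neighbourhood on which $\|g(x)\|\ge c|f(x)-f(z)|^\theta$, for some $c>0$ and $\theta\in[1/2,1)$.*

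Covering the compact set $f^{-1}(f_*)$ by finitely many such neighbourhoods, we obtain $\theta\in[1/2,1)$, $c_2>0$ and $k_0\ge2$ such that
$$\|g_k\|\ge c_2F_k^\theta,\qquad k\ge k_0. \tag{2.7}$$

Choose $\eta>0$ with $b_0:=1-\rho-\eta>\rho/\sigma$, and put
$$\lambda=\Bigl(\frac{\rho}{\sigma b_0}\Bigr)^{1/2}<1,\qquad c_3=\frac{b_0(1-\lambda)}2.$$
Call an index $k$ *noisy* if $\|w_k\|>\eta\|g_k\|$. Since the gradients are bounded, (A) gives
$$\|g_k\|\le C\gamma_k\quad\text{for noisy } k. \tag{2.8}$$

**Lemma 2.3.** *If $k\ge2$ is not noisy and $t_k\le c_3\|g_k\|$, then*
$$0<t_{k-1}\le\lambda t_k,\qquad \|u_k-u_{k-1}\|\le\frac{4t_k}{b_0\|g_k\|}.$$

*Proof.* By (2.4), $g_k^\top(s_k-w_k)\le-b_0\|g_k\|^2$. Therefore $d_k=s_k-w_k$, $t_k>0$ and $\|d_k\|\ge b_0\|g_k\|^2/t_k$. Consequently
$$\|d_k-\beta_kd_{k-1}\|=\|g_k+w_k\|\le2\|g_k\|\le\frac{2t_k}{b_0\|g_k\|}\|d_k\|\le(1-\lambda)\|d_k\|. \tag{2.9}$$
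So $\beta_k\|d_{k-1}\|\ge\lambda\|d_k\|>0$, and in particular $t_{k-1}>0$. By (2.5),
$$\frac{\lambda^2b_0\|g_k\|^2}{t_{k-1}}=\beta_k\|d_{k-1}\|\ge\frac{\lambda b_0\|g_k\|^2}{t_k},$$
which is the first assertion. The second follows from (2.9) and the inequality
$$\Bigl\|\frac{v}{\|v\|}-\frac{v'}{\|v'\|}\Bigr\|\le\frac{2\|v-v'\|}{\|v\|}.\qquad\square$$

Call $k\ge k_0$ *steep* if $t_k\ge c_2c_3F_k^\theta$, and *flat* if it is neither steep nor noisy. Steep indices are handled by the argument of [1]. By (2.4) and concavity,
$$\ell_k\le C\Delta_kF_k^{-\theta}\le C\bigl(F_k^{1-\theta}-F_{k+1}^{1-\theta}\bigr)\quad\text{for steep }k. \tag{2.10}$$
Thus the steep steps have finite total length.

By (2.7), Lemma 2.3 applies to every flat index. Since $F_{k-1}\ge F_k$, it gives
$$0<\frac{t_{k-1}}{F_{k-1}^\theta}\le\lambda\frac{t_k}{F_k^\theta}<c_2c_3,\qquad \|u_k-u_{k-1}\|\le C\frac{t_k}{F_k^\theta}\quad\text{for flat }k. \tag{2.11}$$
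Hence a flat index never directly follows a steep one, and every string of consecutive flat indices is finite.

A *block* $B=\{j,\dots,e\}$ consists of a noisy index $j\ge k_0$ and the maximal, possibly empty, string of flat indices following it. Blocks are disjoint, and all but finitely many indices are steep or belong to a block. Put
$$\Delta_B=F_j-F_{e+1},\qquad \ell_B=\sum_{k\in B}\ell_k.$$
Blocks with $\Delta_B=0$ have $\ell_B=0$ and are ignored in the length estimates. The next bound does not depend on the number of steps in the block.

**Lemma 2.4.** *For all but finitely many blocks,*
$$\ell_B\le C\log\frac1{\Delta_B}\,\max_{k\in B}R(x_k,C\Delta_B). \tag{2.12}$$
*In particular, $\ell_B\le C\Delta_B^{1/m}\log(1/\Delta_B)$ for these blocks.*

*Proof.* Write $\delta=\Delta_B$. Since $\sum_B\Delta_B<\infty$, we may assume that $\delta$ is as small as needed. Put $M=\lceil\log\delta/\log\lambda\rceil\ge1$. By (H3), every $k\in B$ satisfies
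$$\min\{\ell_k,1\}\le R(x_k,\kappa\delta).$$
We use this for the last $M$ indices of $B$, or for all of them if there are at most $M$.

Suppose that $e-M\ge j$. By (2.11), $\|u_k-u_{k-1}\|\le C\lambda^{e-k}$ for $j<k\le e$. Summing,
$$\|u_k-u_j\|\le C\lambda^M\le C\delta,\qquad j\le k\le e-M.$$
Let $\Gamma(\tau)$, $0\le\tau\le\ell'$, be the polygonal path through $x_j,\dots,x_{e-M+1}$, parametrized by arc length. For $\tau\le\min\{\ell',1\}$, the last estimate and (H3) give
$$\|\Gamma(\tau)-x_j-\tau u_j\|\le C\delta,\qquad |f(\Gamma(\tau))-f(x_j)|\le\kappa\delta.$$
By the Lipschitz property, $|f(x_j+\tau u_j)-f(x_j)|\le C\delta$ for these $\tau$. Therefore
$$\min\{\ell',1\}\le R(x_j,C\delta).$$
For small $\delta$, Lemma 2.1 shows that all these values of $R$ are less than one, so the minima with one can be dropped. Adding at most $M+1$ bounds proves (2.12). □

**Theorem 2.1.** *Assume (A) and (H1)–(H3), and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Let $m$ and $\theta$ be as in Lemma 2.1 and (2.7).*

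(i) *We have $\lim_{k\to\infty}\|g_k\|=0$.*

(ii) *If (B$_a$) holds with $a>\theta(m-1)$, then $\sum\|x_{k+1}-x_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

*In particular, $a=D-1$ suffices for every polynomial of degree $D$. Errors decaying faster than every power of $k$ suffice for every analytic $f$.*

*Proof.* Suppose first that only finitely many indices are noisy. Then all large indices are steep, so the total length is finite and $x_k\to x^*$. If $g(x^*)\ne0$, then (2.6) and Lemma 2.3 give $0<t_{k-1}\le\lambda t_k$ for all large $k$. This contradicts $t_k\to0$. Both assertions follow in this case.

Now suppose that there are infinitely many blocks $B_1,B_2,\dots$, with first indices $j_1<j_2<\cdots$. Every index in $[j_i,j_{i+1})$ lies in $B_i$ or is steep. For $k$ in this interval, (2.10) gives
$$\|x_k-x_{j_i}\|\le\ell_{B_i}+CF_{j_i}^{1-\theta}.$$
The right side tends to zero by Lemma 2.4, and $g_{j_i}\to0$ by (2.8). This proves (i).

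Since $j_i\ge i$, (2.7), (2.8) and (B$_a$) give
$$\sum_{i'\ge i}\Delta_{B_{i'}}\le F_{j_i}\le Ci^{-a/\theta}.$$
We use the following elementary fact about nonnegative numbers $\delta_i$:
$$\sum_{i'\ge i}\delta_{i'}=O(i^{-b}),\quad 1<r<1+b\quad\Longrightarrow\quad\sum_i\delta_i^{1/r}<\infty. \tag{2.13}$$
Indeed, Hölder's inequality bounds the part of the last sum with $I\le i<2I$ by $CI^{(r-1-b)/r}$, and these bounds are summable over $I=1,2,4,\dots$.

Choose $r$ with $m<r<1+a/\theta$. By Lemma 2.4, $\ell_{B_i}\le C\Delta_{B_i}^{1/r}$ for large $i$. By (2.13), the blocks have finite total length. Together with (2.10), this proves (ii). The final statements follow from $\theta<1$ and Lemma 2.1. □

In two variables a slower decay is enough.

**Theorem 2.2.** *Let $f$ be a polynomial of degree $D\ge4$ on $R^2$. Assume (A), (H1), (H3) and (B$_a$) with $a>D/2-1$. Then every infinite sequence generated by Algorithm 2.1 converges to a stationary point.*

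*Proof.* Suppose that $\{x_k\}$ does not converge. Since it is bounded and $\ell_k\to0$, its set $\Omega$ of limit points is connected, and hence infinite. By Theorem 2.1(i), $f=f_*$ and $g=0$ on $\Omega$.

Factor $f-f_*$ into real irreducible polynomials. Two coprime polynomials in two variables have finitely many common zeros. So only finitely many points are zeros of two nonproportional factors, or singular zeros of one factor.

Each factor $h$ also has only finitely many regular zeros at which the curve $h=0$ has curvature zero. These are zeros of the polynomial
$$h_{22}h_1^2-2h_{12}h_1h_2+h_{11}h_2^2,$$
where subscripts denote partial derivatives. If there were infinitely many, $h$ would divide this polynomial. The curve would then contain a segment, and therefore a whole line, contrary to (H1).

Choose $z\in\Omega$ outside these finite sets. Let $h$ be the factor vanishing at $z$, and let $\mu$ be its multiplicity. Since $g(z)=0$ and $\deg h\ge2$,
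$$2\le\mu\le D/2.$$
Write $f-f_*=h^\mu U$. We may assume that $U(z)>0$. For even $\mu$ this follows from $F_k>0$, and for odd $\mu$ we may replace $h$ by $-h$. Near $z$ we then have
$$f-f_*=H^\mu,\qquad H=hU^{1/\mu},\qquad \nabla H(z)\ne0.$$
Along every line through $z$, the first or the second derivative of $H$ at $z$ is nonzero. Arguing as in Lemma 2.1, we find a disc $V$ centred at $z$ and $\ell_0>0$ such that
$$\max_{0\le\tau\le\ell}|H(x+\tau u)-H(x)|\ge c\ell^2,\qquad \|g(x)\|\ge c|H(x)|^{\mu-1} \tag{2.14}$$
for $x\in V$, $\|u\|=1$ and $\ell\le\ell_0$.

On such a segment, $H$ takes all the values $H(x)+\xi\omega$, $0\le\xi\le1$, for some $\omega$ with $|\omega|=c\ell^2$. The polynomial $\xi\mapsto(H(x)+\xi\omega)^\mu-H(x)^\mu$ has $\mu H(x)^{\mu-1}\omega$ and $\omega^\mu$ among its coefficients. By equivalence of norms, both are $O(\delta)$ if $|f-f(x)|\le\delta$ on the segment. For small $\delta$ we have $R(x_k,\delta)<\ell_0$ by Lemma 2.1, and hence
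$$R(x_k,\delta)^2\le\frac{C\delta}{\max\{F_k,\delta\}^{1-1/\mu}}\quad\text{when }x_k\in V. \tag{2.15}$$

Let $V'$ be the concentric disc of half the radius. Consider the blocks containing an index $k$ with $x_k\in V'$. By Lemma 2.4, after discarding finitely many of them, all their points lie in $V$. For such a block $B=\{j,\dots,e\}$ put
$$\delta_B=\frac{\Delta_B}{F_j^{1-1/\mu}}\le\mu\bigl(F_j^{1/\mu}-F_{e+1}^{1/\mu}\bigr).$$
We have $F_j\le2\max\{F_k,\Delta_B\}$ for $k\in B$, and $\delta_B^\mu\le\Delta_B$. Thus (2.12) and (2.15) give
$$\ell_B\le C\delta_B^{1/2}\log(1/\delta_B).$$

By (2.8) and (2.14), $F_j^{1/\mu}\le Cj^{-a/(\mu-1)}$. The sum of $\delta_B$ from the $i$th of these blocks onward is therefore $O(i^{-a/(\mu-1)})$. Since $a>\mu-1$, we may apply (2.13) with some $r>2$. So these blocks have finite total length, and with (2.10) we obtain
$$\sum_{k:\,x_k\in V'}\ell_k<\infty.$$
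Let $\varepsilon>0$ be less than the radius of $V'$. Choose $k$ such that $\|x_k-z\|<\varepsilon/2$ and the tail of this sum from $k$ onward is less than $\varepsilon/2$. By induction, all later iterates stay within $\varepsilon$ of $z$. Hence $x_k\to z$, a contradiction. □

## 3. Examples and sharpness

In this section $D=2\mu\ge4$ is even. We first prescribe the points and then find errors that make the algorithm follow them.

Call $X_1,X_2,\dots$ a *Wolfe path* if, for every $k$, the vector $P_k=X_{k+1}-X_k$ satisfies $g(X_k)^\top P_k<0$ and the unit step along it satisfies (2.3). Call the path *exact* if, in addition, $X_{k+1}$ is the only stationary point and the global minimizer of the restriction of $f$ to the line $X_k+RP_k$. An exact path satisfies (H3) with $\kappa=1$. We use $g_k,u_k,t_k,\ell_k,\Delta_k$ for the quantities belonging to the path.

**Lemma 3.1.** *Let $\{X_k\}$ be a Wolfe path.*

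(i) *Algorithm 2.1 can generate $X_1,X_2,X_3,\dots$, without null steps or reversals, with $\|w_1\|\le2\|g_1\|$ and*
$$\|w_k\|\le\|g_k\|+\frac{\|g_k\|^2}{t_{k-1}}\|u_k-u_{k-1}\|,\qquad k\ge2. \tag{3.1}$$

(ii) *It can also generate $X_1,X_2,X_2,X_3,X_3,\dots$, with the norm of each error at most twice that of the current gradient.*

*Proof.* For (i), put $w_k=s_k-d_k$, where
$$d_1=\|g_1\|u_1,\qquad d_k=\frac{\rho\|g_k\|^2}{\sigma t_{k-1}}u_k\quad(k\ge2).$$
Then (2.5) gives (3.1), and the stepsize $\ell_k/\|d_k\|$ satisfies (2.3).

For (ii), on arrival at a new point choose $w=(g^\top s)g/\|g\|^2$. This gives a null step, and $\|w\|\le(1+\rho)\|g\|$ by (2.4). At the next iteration $s=-g$, and we proceed as at the first iteration in (i). □

**Remark 3.1.** Multiplying $f$ by a positive constant preserves Wolfe paths and multiplies these errors by that constant. So an example with $\|w_k\|=O(k^{-a})$ can be made to satisfy (A) and (B$_a$) for any prescribed $p,q,c_1$. Discarding finitely many initial points, or repeating the points as in (ii), preserves the order $O(k^{-a})$.

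**Problem 1.** On $R^2$, let
$$f(x)=(\|x\|^2-1)^\mu.$$
Let $\|X_k\|^2=1+1/k$, and let the anticlockwise angle from $X_k$ to $X_{k+1}$ be $\arcsin(1/(k+1))$. Then $P_k$ is orthogonal to $X_{k+1}$, $\ell_k^2=1/(k(k+1))$, and
$$f(X_{k+1}+\tau u_k)=\Bigl(\frac1{k+1}+\tau^2\Bigr)^\mu.$$
Consequently
$$t_k=2\mu k^{1-\mu}\ell_k,\qquad \frac{\Delta_k}{t_k\ell_k}\to\frac12>\rho,$$
so a tail of $\{X_k\}$ is an exact Wolfe path. We have $\|g_k\|=O(k^{1-\mu})$ and $\|u_k-u_{k-1}\|=O(1/k)$. By (3.1), the path is generated with
$$\|w_k\|=O(k^{-(D/2-1)}). \tag{3.2}$$
The angles tend to zero and have infinite sum, so every point of the unit circle is a limit point.

To reach larger exponents we let one pair of variables move along chords of the unit circle. A second group of variables supplies the decrease of $f$ while contributing a very small gradient. One more variable oscillates so as to make each step exact.

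**Lemma 3.2.** *Let $r\in\{2,D\}$, and let $G$ be a polynomial on $R^\nu$ of degree at most $D$. Suppose that $Y_k\to0$ and that, for some $b>0$,*
$$k^D\bigl[G(Y_k+\tau(Y_{k+1}-Y_k))-G(Y_k)\bigr]\to-b\tau \tag{3.3}$$
*coefficientwise as polynomials in $\tau$. On $R^2\times R\times R^\nu$ put*
$$f(v,z,y)=(\|v\|^2-1)^\mu+z^r+G(y).$$
*Then there is an exact Wolfe path $X_k=(v_k,z_k,Y_k)$, defined for all large $k$, such that*
$$\|v_k\|=1,\quad \|v_{k+1}-v_k\|=O(1/k),\quad z_k=O(k^{-D/r}),\quad t_k\ell_k\sim2bk^{-D}.$$
*Every point of the unit circle is a limit point of $\{v_k\}$.*

*Proof.* Put $b_k=-\nabla G(Y_{k+1})^\top(Y_{k+1}-Y_k)$. Differentiating (3.3) at $\tau=1$ gives $k^Db_k\to b$. Starting from any positive value at a large index, define $\zeta_{k+1}$ as the unique positive solution of
$$r\zeta_{k+1}^{r-1}(\zeta_{k+1}+\zeta_k)=b_k. \tag{3.4}$$
The numbers $Z_k=k^{D/r}\zeta_k$ are bounded, because $r\zeta_{k+1}^r\le b_k$, and
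$$rZ_{k+1}^{r-1}(Z_{k+1}+Z_k)\to b.$$
Let $Z_+$ and $Z_-$ be their upper and lower limits. Taking subsequences on which $Z_{k+1}$ tends to $Z_+$ and to $Z_-$, we get
$$rZ_+^{r-1}(Z_++Z_-)\le b\le rZ_-^{r-1}(Z_-+Z_+).$$
Hence $Z_+=Z_-$ and $Z_k^r\to b/(2r)$.

Put $z_k=(-1)^k\zeta_k$. Let $v_k$ move anticlockwise on the unit circle with $\|v_{k+1}-v_k\|=\varepsilon/k$, where $\varepsilon>0$ is chosen below. Then every point of the circle is a limit point, and
$$\|v_k+\tau(v_{k+1}-v_k)\|^2-1=(\varepsilon/k)^2(\tau^2-\tau).$$
Consider the polynomials
$$\Phi_k(\tau)=k^D\bigl[f(X_k+\tau P_k)-f(X_k)\bigr].$$
By (3.4) and $\mu\ge2$, we have $\Phi_k'(1)=0$. Moreover $\Phi_k$ converges coefficientwise to
$$\Phi(\tau)=\varepsilon^D(\tau^2-\tau)^\mu+\frac b{2r}\bigl((2\tau-1)^r-1\bigr)-b\tau.$$

Among polynomials of degree at most $D-1$, consider those that have degree exactly $D-1$, a positive leading coefficient, and just one real zero, which is simple. They form an open set. We claim that $\Phi'$ belongs to it for small $\varepsilon>0$.

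If $r=D$, this follows because $b((2\tau-1)^{D-1}-1)$ belongs to it. If $r=2$, then
$$\Phi''=2b+\varepsilon^D\bigl((\tau^2-\tau)^\mu\bigr)''.$$
This is positive on $R$ for small $\varepsilon$, since the last second derivative is bounded below. The claim follows in this case too.

Fix such an $\varepsilon$. For large $k$, $\tau=1$ is then the only stationary point and the global minimizer of $\Phi_k$. Finally, $\Phi'(0)=-2b$ and $\Phi(1)=-b$. Thus $t_k\ell_k\sim2bk^{-D}$ and $\Delta_k/(t_k\ell_k)\to1/2>\rho$, which gives (2.3). □

The polynomial in the next lemma is a variant of the chains commonly used to produce large Łojasiewicz exponents; see Kollár [8]. We need to know its behaviour along chords of a curve on which its gradient is very small.

**Lemma 3.3.** *Let $\nu\ge1$, $N=2^\nu\mu$ and*
$$G_\nu(y)=\sum_{i=1}^{\nu}(y_i^2-y_{i+1})^\mu,\qquad y_{\nu+1}:=0.$$
*There are points $Y_k\to0$ satisfying (3.3) for $G=G_\nu$ and $b=D-1$, such that*
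$$\|Y_{k+1}-Y_k\|=O(1/k),\qquad \|\nabla G_\nu(Y_k)\|=O\bigl(k^{-(D-1)(1-1/N)}\bigr).$$

*Proof.* For small $\xi>0$ define $y_\nu=\xi^{2^{\nu-1}}$, $E_\nu=y_\nu^2$ and, for $i=\nu,\dots,2$,
$$E_{i-1}=(2y_i)^{1/(\mu-1)}E_i,\qquad y_{i-1}=\sqrt{y_i+E_{i-1}}.$$
Then $E_i=y_i^2-y_{i+1}$. On the resulting curve $y(\xi)$,
$$\partial_iG_\nu=\mu\bigl(2y_iE_i^{\mu-1}-E_{i-1}^{\mu-1}\bigr)=0\quad(i\ge2),\qquad \partial_1G_\nu=2\mu y_1E_1^{\mu-1}.$$
Downward induction gives $y_i\sim\xi^{2^{i-1}}$ as $\xi\to0$, and $E_i=o(E_\nu)$ for $i<\nu$. Also
$$E_i^{\mu-1}=E_\nu^{\mu-1}\prod_{j=i+1}^\nu2y_j=O(\xi^{N-2^i}).$$
Therefore
$$E_\nu^\mu=\xi^N,\qquad y_i^2E_i^{\mu-1}=O(\xi^N),\qquad \|\nabla G_\nu(y(\xi))\|=O(\xi^{N-1}). \tag{3.5}$$
Put $\xi_k=k^{-(D-1)/N}$ and $Y_k=y(\xi_k)$. The gradient bound follows from (3.5).

Each $y_i$ and $E_i$ is a convergent series in a fractional power of $\xi$ with positive leading coefficient, since such series are closed under sums, products and positive rational powers. If such a series $\psi$ has leading exponent $\omega$, then $\xi\psi'/\psi\to\omega$. Hence
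$$\psi(\xi_{k+1})-\psi(\xi_k)=-\Bigl(\frac{\omega(D-1)}N+o(1)\Bigr)\frac{\psi(\xi_k)}k.$$
From now on evaluate $y_i,E_i$ at $\xi_k$, and let $\delta y_i,\delta E_i$ be their increments from $\xi_k$ to $\xi_{k+1}$. Then
$$\delta y_i=O(y_i/k),\qquad \delta E_i=O(E_i/k),\qquad \delta E_\nu\sim-\frac{D-1}{\mu}\frac{E_\nu}k.$$
In particular $\|Y_{k+1}-Y_k\|=O(1/k)$.

At the point $Y_k+\tau(Y_{k+1}-Y_k)$, the $i$th term of $G_\nu$ equals
$$\bigl(E_i+\tau\,\delta E_i+(\tau^2-\tau)(\delta y_i)^2\bigr)^\mu.$$
In its expansion, the terms containing exactly $j\ge1$ factors $(\delta y_i)^2$ have coefficients $O(E_i^{\mu-j}(y_i/k)^{2j})$. This expression is geometric in $j$, so it is largest at $j=1$ or $j=\mu$. At $j=1$ it is $O(k^{-D-1})$ by (3.5), and at $j=\mu$ it is $y_i^Dk^{-D}=o(k^{-D})$.

The remaining terms are
$$(E_i+\tau\,\delta E_i)^\mu=E_i^\mu+\tau\mu E_i^{\mu-1}\delta E_i+O(k^{-D-1}),$$
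coefficientwise. The coefficient $\mu E_i^{\mu-1}\delta E_i$ is $o(k^{-D})$ for $i<\nu$, and is asymptotic to $-(D-1)k^{-D}$ for $i=\nu$. Summing over $i$ gives (3.3). □

**Problem 2.** For $n\ge4$ let $\nu=n-3$, so that $N=2^{n-4}D$, and let
$$f(v,z,y)=(\|v\|^2-1)^\mu+z^D+G_\nu(y).$$
The leading form of $f$ is $\|v\|^D+z^D+\sum y_i^D$, so all level sets are bounded. Lemmas 3.2 and 3.3, with $r=D$, give an exact Wolfe path whose limit points form a circle. On this path $\ell_k=O(1/k)$, and hence $t_k\ge ck^{1-D}$.

At $X_k$, the $v$-component of the gradient vanishes and the $z$-component is $O(k^{1-D})$. Thus $\|g_k\|=O(k^{-(D-1)(1-1/N)})$. By the two parts of Lemma 3.1, the path is generated with
$$\|w_k\|=O\bigl(k^{-(D-1)(1-2/N)}\bigr)\quad\text{without null steps}, \tag{3.6}$$
$$\|w_k\|=O\bigl(k^{-(D-1)(1-1/N)}\bigr)\quad\text{with null steps}. \tag{3.7}$$
The simplest case is $(\|v\|^2-1)^2+z^4+y^4$ on $R^4$, where (3.6) already gives summable errors $O(k^{-3/2})$.

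**Problem 3.** Suppose that $4$ divides $D$. On $R^5$ let
$$f(v,z,y,\omega)=Q^2+z^2+y^2,\qquad Q=\omega^2+\omega+(\|v\|^2-1)^{\mu/2}.$$
This polynomial has degree $D$ and bounded level sets. If $Q=\partial_\omega Q=0$, then $(\|v\|^2-1)^{\mu/2}=1/4$, and so $\nabla_vQ\ne0$. Thus $\nabla Q$ does not vanish on the compact set $Q=0$. It follows that $\|g\|\ge cf^{1/2}$ wherever $f$ is small.

On the hyperplane $\omega=0$, apply Lemma 3.2 with $r=2$, $G(y)=y^2$ and $Y_k=k^{-(D-1)/2}$, for which (3.3) holds with $b=D-1$. We obtain a nonconvergent exact Wolfe path with $f_*=0$ and $\theta=1/2$. Since $Q=0$ at every $X_k$, we have $\|g_k\|=O(k^{-(D-1)/2})$. By Lemma 3.1(ii), the path is generated with
$$\|w_k\|=O(k^{-(D-1)/2}). \tag{3.8}$$

**Problem 4.** On $R^2$, let
$$f(v,y)=(v^2-1)^2+y^2.$$
Take $X_k=((-1)^k,Y_k)$, where $0<Y_1\le1$, $Y_{k+1}=\varepsilon_kY_k$ and $0<\varepsilon_k\le\min\{\sigma,1/2\}$. Then
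$$g_k^\top P_k=-2(1-\varepsilon_k)Y_k^2,\qquad g_{k+1}^\top P_k=\varepsilon_kg_k^\top P_k,\qquad \Delta_k=\frac{1+\varepsilon_k}2|g_k^\top P_k|.$$
This is a nonconvergent Wolfe path, and it violates (H3). Since $\ell_k\le3$, we have $t_k\ge Y_k^2/3$. Lemma 3.1(i) gives
$$\|w_1\|\le4Y_1,\qquad \|w_{k+1}\|\le2\varepsilon_k+24\varepsilon_k^2. \tag{3.9}$$
These bounds can be made smaller than any prescribed positive sequence.

Say that $a>0$ is *sufficient* for a class of functions if, for every function in the class, every infinite sequence generated by Algorithm 2.1 under (A), (B$_a$), (H1) and (H3) converges.

**Theorem 3.1.** *Let $D\ge4$ be even.*

(i) *An exponent $a$ is sufficient for the polynomials of degree $D$ in arbitrarily many variables if and only if $a\ge D-1$.*

(ii) *It is sufficient for the polynomials of degree $D$ in two variables if and only if $a>D/2-1$.*

(iii) *For $n\ge4$, the infimum $a^*(n,D)$ of the exponents sufficient for the polynomials of degree $D$ on $R^n$ satisfies*
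$$(D-1)\Bigl(1-\frac1{2^{n-4}D}\Bigr)\le a^*(n,D)\le(D-1)\Bigl(1-\frac1{D(3D-3)^{n-1}}\Bigr).$$

(iv) *If $4$ divides $D$, convergence can fail with $m=D$, $\theta=1/2$ and $a=\theta(m-1)$. Thus the strict inequality in Theorem 2.1(ii) cannot be relaxed in general.*

(v) *If (H3) is omitted, then for every positive sequence $\gamma_k\to0$ there is a nonconvergent run satisfying (A) and (H1) on a quartic in two variables.*

*Proof.* In (i), sufficiency is Theorem 2.1. Necessity follows from (3.6), because $N\to\infty$ as $n\to\infty$. Part (ii) follows from Theorem 2.2 and (3.2).

The lower bound in (iii) follows from (3.7). D'Acunto and Kurdyka [4] proved that, for a polynomial of degree $D\ge2$ on $R^n$, Lemma 2.2 holds with
$$\theta=1-\frac1{D(3D-3)^{n-1}}.$$
Theorem 2.1 then gives the upper bound. Parts (iv) and (v) follow from (3.8) and (3.9). □

Table 1 collects the exact thresholds.

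**Table 1.** Exponents that guarantee convergence under (H1) and (H3)

| Polynomials of even degree $D\ge4$ | Exact condition | For quartics | Example | Null steps used |
|---|---|---|---|---|
| two variables | $a>D/2-1$ | $a>1$ | Problem 1 | no |
| all dimensions | $a\ge D-1$ | $a\ge3$ | Problem 2 | no |
| all dimensions, $\theta=1/2$ in (2.7), $D$ divisible by 4 | $a>(D-1)/2$ | $a>3/2$ | Problem 3 | yes |

**Remark 3.2.** Remark 2.3 of [12] suggests reusing the same error after a null step. We have placed no such restriction on the errors, so the theorems of Section 2 cover that convention. The runs behind (3.7) and (3.8) need not follow it. Parts (i), (ii) and (v) of Theorem 3.1 use no null steps and hold under either convention.

**Remark 3.3.** Descent paths spiralling towards a circle go back to Curry [3]; see also the smooth example in [1]. Those objectives are not analytic. Here the objectives are polynomials, and the circling is caused by the errors.

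**Remark 3.4.** The results also hold for steepest descent with errors, obtained by putting $\beta_k=0$ throughout. In that case (2.9) shows that the hypothesis of Lemma 2.3 is never met, so there are no flat indices. The error bound of Lemma 3.1(ii) is then attained without null steps.

## 4. Conclusion

For analytic objectives, under (H1) and (H3), any vanishing errors give $g_k\to0$ in the modified conjugate descent method. Convergence of the iterates requires more, and for polynomials of even degree $D\ge4$ the sharp dimension-free rate is $k^{-(D-1)}$. We have not determined the exact threshold in a fixed dimension $n\ge3$. The errors in our examples are chosen adversarially, and it would be interesting to know whether independent random errors of order $1/k$ can also prevent convergence on a polynomial under (H3).
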